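# Communication Rates for Near-Optimal Hierarchical $\mathcal H_2$ Control of Discrete-Time Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical control, a network is divided into clusters whose coordinators exchange a few aggregated signals. We determine how many signals are needed, in the worst case, to come within a factor $1+\varepsilon$ of the centralized $\mathcal H_2$ (LQG) cost. The plant is any stabilizable and detectable discrete-time network whose clusters are coupled only through the state matrix. Cost weights and noise covariances are positive definite, and links have no delay. Let $\kappa$ bound the number of clusters and the norms of the problem data, the inverse weights and covariances, and the two Riccati solutions. A cluster with $k$ tie-lines needs to exchange only $O(\varepsilon^{-1}k\log\kappa)$ real numbers per step with a periodic linear controller, or that many bits on average with a randomized controller. The same bound, multiplied by $D^4$, holds on every link of a multilevel hierarchy of diameter $D$. For large $\kappa$ and $\kappa^{-1/7}\le\varepsilon\le1/200$, a two-cluster network shows that both counts are optimal up to an absolute constant: the first among linear controllers, and the second among all controllers.

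**Keywords:** Optimal Control, Hierarchical Control, Network Systems, Data Rate.

## I. Introduction

Large networks such as power grids are operated region by region. Each region has a control center that reads its own sensors and drives its own actuators, and the regions touch through comparatively few tie-lines. The centralized $\mathcal H_2$ controller ignores this structure, since it makes every input depend on every measurement. How much must the centers tell each other in order to do nearly as well?

Xue and Chakrabortty [1] proposed that each cluster report one weighted average of its outputs and receive one broadcast signal. They showed that this constraint is quadratically invariant [2] for every plant, and bounded the resulting loss by a clustering residual. Their bound does not say how many signals make the loss small. The designs in [3], [4] give the controller the interconnection structure of the plant, but with no a priori bound on the signal dimension needed for near-optimality. Truncated state feedback is near-optimal because optimal gains and responses decay with distance [5], [6]. The decay length guaranteed in [5], however, grows polynomially with the inverse stability margin, and can exceed the size of a lightly damped network. Massei and Saluzzi [7] bound the off-diagonal singular values of continuous-time Riccati solutions, assuming that the numerical range of the state matrix lies in the open left half-plane. The rate–cost theory of [8], [9] concerns a single channel that carries the whole feedback loop.

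In this paper we show that the required communication is governed by the boundary of a cluster. We consider discrete-time output feedback with positive definite, cluster-wise costs and noises, and delay-free links. A cluster coupled to the rest with rank $k$ needs $O(\varepsilon^{-1}k\log\kappa)$ numbers, or bits, per step, where $\kappa$ is the conditioning parameter of Section II. Cluster sizes and stability margins enter only through $\log\kappa$, and the plant may be unstable or non-normal. We prove a matching lower bound for large $\kappa$ and $\kappa^{-1/7}\le\varepsilon\le1/200$. To our knowledge, neither a bound logarithmic in $\kappa$ for general plants nor a matching lower bound was known. Unlike the controller in [1], ours also uses local feedback, and its averaging weights vary in time.

The main step is an entropy bound on the optimal response across a cut, reminiscent of area laws in physics [10]. Its proof adapts a classical device of Hardy space theory, namely multiplication by an outer function close to one. The implementation draws on the system level parameterization [11], predictive coding with dither [12], [13], random signed sums [14], and the upward and downward passes of the fast multipole method [15].

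Section II formulates the problem, and Section III restates it in closed-loop terms. Section IV proves the entropy bound. Section V constructs the controller and gives the main theorem. Section VI presents the lower bound, and Section VII concludes.

**Notation.** The unit delay is $q$, and $\mathcal{RH}_\infty$ is the set of real rational matrices with no poles in $|q|\le1$. The mean over the unit circle is $\int$, and $\langle F,G\rangle=\int\operatorname{tr}F^*G$. The $\mathcal H_2$ and $\mathcal H_\infty$ norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For a random signal, $\|x\|^2=\sum_{t\ge0}\mathbb E|x(t)|^2$. A semicolon stacks blocks, and $E=[I;0]$ embeds the state space in a larger space clear from context. A subscript $\alpha$ on a matrix block selects the coordinates of the clusters in $\alpha$, padded with zeros when needed, and $\Pi_\alpha$ projects onto them. All constants in $O(\cdot)$ are absolute.

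## II. Problem Formulation

Consider a network of $N\ge2$ clusters,
$$x(t)=Ax(t-1)+Bu(t-1)+w(t),\qquad y(t)=Cx(t)+v(t),\tag{1}$$
at rest before $t=0$. The noises $w,v$ are independent, white and Gaussian, with covariances $\Sigma_w,\Sigma_v$. A cluster may have no inputs or no outputs. The cost is
$$J=\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb E\,(x^TQx+u^TRu),$$
and $J_*$ is its minimum over all causal centralized controllers. We make the following assumptions.

A1. $(A,B)$ is stabilizable and $(C,A)$ is detectable.

A2. $B,C,Q,R,\Sigma_w,\Sigma_v$ are block diagonal with respect to the clusters.

A3. $Q,R,\Sigma_w,\Sigma_v$ are positive definite.

Let $X$ and $Y$ be the stabilizing solutions of the control and prediction Riccati equations. Throughout, $\kappa\ge N$ is an upper bound on the spectral norms of
$$A,\ B,\ C,\ Q^{\pm1},\ R^{\pm1},\ \Sigma_w^{\pm1},\ \Sigma_v^{\pm1},\ X,\ Y.$$
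We write $\mathrm{poly}$ for a quantity bounded by a fixed power of $\kappa$. That power never depends on the design parameters $\gamma,\delta$ introduced below.

**Definition 2.1.** A *hierarchy* is a tree of coordinators whose leaves are the clusters and whose other vertices have degree at least three. Its diameter is $D$. Each edge gives two directed *links*, and a link is named by the set $\alpha$ of clusters on its receiving side. Its *number of tie-lines* is
$$k_\alpha=\max\{1,\ \operatorname{rank}A_{\alpha\alpha^c},\ \operatorname{rank}A_{\alpha^c\alpha}\}.$$
A link $\alpha'$ *feeds* $\alpha$ if it ends where $\alpha$ starts and is not the reverse of $\alpha$.

There are fewer than $4N$ links, and $D\le N$. Unless $\alpha'$ ends at a leaf, the links that it feeds partition $\alpha'$. Unless $\alpha$ starts at a leaf, the complements of the links feeding it partition $\alpha^c$.

**Definition 2.2.** In a *hierarchical controller*, leaf $i$ reads $y_i$ and sets $u_i$. In each step every link carries one message, sent after the messages of the links that feed it. Coordinators have memory and may share randomness independent of $w,v$. A link *uses $r$ numbers* if its messages lie in $\mathbb R^r$. It *uses $r$ bits* if its messages are prefix-free binary words whose expected length has long-run average at most $r$. The controller is *linear* if all its maps are linear once the shared randomness is fixed.

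**Example 2.3.** The star, with $D=2$, is the two-layer architecture. The structure $P_u^T\tilde KP_y$ of [1] corresponds to one number per link. Each leaf sends an average, the center applies $\tilde K$, and each leaf scales the reply.

The problem is to find the rates at which $J\le(1+\varepsilon)J_*$ is achievable.

## III. Closed-Loop Reformulation

Put $x^+=Ax+Bu$, $z=[x^+;u]$ and $d=[w;v]$, and define
$$\mathcal A=[\,I-qA\ \ {-qB}\,],\qquad \mathcal C=[\,I-qA;\,-C\,].$$
The map $\Psi:d\mapsto z$ of any stabilizing linear time-invariant (LTI) controller satisfies
$$\mathcal A\Psi=AE^T,\qquad\Psi\mathcal C=EA.\tag{2}$$
The first identity restates (1). The second holds because $d=\mathcal Ch$ produces $x=h$, $y=0$ and $u=0$. The following converse is a form of the realization in [11], with an implementation error $e$ added.

**Lemma 3.1.** *Let $\Psi\in\mathcal{RH}_\infty$ satisfy (2), and put $\Gamma=E+q\Psi E$ and $\Gamma'=E^T+qE^T\Psi$. Then $\mathcal A\Gamma=I$ and $\Gamma'\mathcal C=I$. The controller*
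$$[s;u]=\Psi\eta+e,\qquad\eta=[-qs;\,y]\tag{3}$$
*produces*
$$z=\Psi d+(I-\Gamma\mathcal A)e,\qquad x=\Gamma'd+qE^T(I-\Gamma\mathcal A)e,\qquad\eta=d-qE\mathcal Ae-\mathcal Cx.\tag{4}$$

*Proof.* The inverse identities follow from (2). Applying $\mathcal A$ to (3) gives $s-Bu=\mathcal Ae$, which together with (1) gives the formula for $\eta$. Substitute that formula into (3), and use $z=[s;u]+E(Ax-\mathcal Ae)$ and $x=w+qx^+$. ∎

From now on $\Psi$ is the optimal centralized response. Let
$$M=\operatorname{diag}(Q,R)^{1/2},\qquad S=\operatorname{diag}(\Sigma_w,\Sigma_v)^{1/2},\qquad T=M\Psi S,$$
so that $J_*=\operatorname{tr}(Q\Sigma_w)+\|T\|_2^2$.

**Lemma 3.2.** *We have $\|\Psi\|_\infty\le\mathrm{poly}$. If $\Delta\in\mathcal{RH}_\infty$, $\mathcal A\Delta=0$ and $\Delta\mathcal C=0$, then $\langle T,M\Delta S\rangle=0$.*

*Proof.* The closed-loop matrix $A_c$ of the regulator satisfies $A_c^TXA_c\preceq X-Q\preceq(1-\kappa^{-2})X$. Hence $\|A_c^t\|\le\kappa(1-\kappa^{-2})^{t/2}$. The same holds for the Kalman predictor. The map $\Psi$ is a cascade of these two systems with gains at most $\mathrm{poly}$. For the second claim, $\Psi+t\Delta$ is achievable for every real $t$ by Lemma 3.1, and $t=0$ is optimal. ∎

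We will measure the loss against the part of the optimal cost that passes between clusters, with a small floor added:
$$J_\times=\sum_{i\ne j}\|T_{ij}\|_2^2+\kappa^{-2}\max_\alpha k_\alpha .$$
Since $\operatorname{tr}(Q\Sigma_w)\ge\kappa^{-2}\dim x$, we have $J_\times\le J_*$.

## IV. Entropy of the Optimal Response Across a Cut

Call $\Theta$ *admissible* if $\Theta^{\pm1}\in\mathcal{RH}_\infty$, $\|\Theta\|_\infty\le1$, and $\Theta(0)$ is symmetric positive definite. Define
$$\mathcal E(\Theta)=-2\log\det\Theta(0)=-\int\log\det\Theta^*\Theta,\qquad\mathcal L(G)=\int\log\det(I+G^*G).$$
By spectral factorization, a bounded real rational density $\Phi\succeq I$ on the circle has an admissible *right normalizer*, with $\Theta^*\Phi\Theta=I$. It also has an admissible *left normalizer*, with $\Theta\Phi\Theta^*=I$. In both cases $\mathcal E(\Theta)=\int\log\det\Phi$.

**Lemma 4.1.** *An admissible $\Theta$ satisfies $\|I-\Theta\|_2^2\le\mathcal E(\Theta)$. If $G\in\mathcal{RH}_\infty$ and $\Theta$ is the right normalizer of $I+G^*G$, then $\|G\Theta\|_\infty\le1$ and $\langle G,G\Theta\rangle\ge\mathcal L(G)$.*

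*Proof.* We have $\|I-\Theta\|_2^2\le2\operatorname{tr}(I-\Theta(0))\le\mathcal E(\Theta)$. The bound on $G\Theta$ is immediate. Finally, $G^*G\Theta=\Theta^{-*}-\Theta$, so $\langle G,G\Theta\rangle=\operatorname{tr}(\Theta(0)^{-1}-\Theta(0))$. Now use $1/t-t\ge-2\log t$ on $(0,1]$. ∎

For a link $\alpha$, let $\mathcal U_\alpha$ be the space of rational columns $h$, supported on $\alpha$, such that $(\mathcal AM^{-1}h)_\alpha$ takes values in the column space of $A_{\alpha\alpha^c}$. These are weighted trajectories of $\alpha$ under arbitrary tie-line inputs. Dually, let $\mathcal V_\alpha$ be the space of rational rows $g$, supported on $\alpha^c$, such that $(gS^{-1}\mathcal C)_{\alpha^c}$ takes values in the row space of $A_{\alpha\alpha^c}$.

By the Smith form, $\mathcal U_\alpha$ has a polynomial basis with a polynomial left inverse. Spectral factorization turns it into a basis $U_\alpha\in\mathcal{RH}_\infty$ with $U_\alpha^*U_\alpha=I$ and a left inverse in $\mathcal{RH}_\infty$. Likewise, $\mathcal V_\alpha$ has a basis $V_\alpha\in\mathcal{RH}_\infty$ with $V_\alpha V_\alpha^*=I$ and a right inverse in $\mathcal{RH}_\infty$. We drop the subscript when the link is fixed.

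**Lemma 4.2.**

1. *$T_{\alpha\alpha^c}=UFV$ for some $F=F_\alpha\in\mathcal{RH}_\infty$.*
2. *$G=\mathcal AM^{-1}U$ and $G'=VS^{-1}\mathcal C$ have rank at most $2k_\alpha$ and $\mathcal H_\infty$ norm at most $\mathrm{poly}$.*
3. *If $\alpha\subset\alpha'$, then $\Pi_\alpha\mathcal U_{\alpha'}\subset\mathcal U_\alpha$.*

*Proof.* The $(\alpha,\alpha^c)$ block of the first identity in (2) reads
$$\mathcal A_{\alpha\alpha}\Psi_{\alpha\alpha^c}=A_{\alpha\alpha^c}E^T+qA_{\alpha\alpha^c}E^T\Psi_{\alpha^c\alpha^c}.$$
Thus the columns of $T_{\alpha\alpha^c}$ lie in $\mathcal U_\alpha$. Dually, its rows lie in $\mathcal V_\alpha$. Applying the stable one-sided inverses gives $F$.

The $\alpha$ and $\alpha^c$ parts of the columns of $G$ lie in the column spaces of $A_{\alpha\alpha^c}$ and $A_{\alpha^c\alpha}$, respectively. The argument for $G'$ is dual, and the norm bounds are immediate. For the third claim, deleting the coordinates $\alpha'\setminus\alpha$ of $h$ changes $(\mathcal AM^{-1}h)_\alpha$ by a vector in the column space of $A_{\alpha,\alpha'\setminus\alpha}$. ∎

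Fix $\gamma=\kappa^{c_0}$, where $c_0$ is a sufficiently large absolute constant. Let $\Theta_\alpha$ be the right normalizer of $I+\gamma^2G^*G$, and let $\Theta'_\alpha$ be the left normalizer of $I+\gamma^2G'G'^*$. Then
$$\|G\Theta\|_\infty,\ \|\Theta'G'\|_\infty\le\gamma^{-1},\qquad\mathcal E(\Theta),\ \mathcal E(\Theta')\le\ell_\alpha:=2k_\alpha\log(1+\gamma^4).\tag{5}$$
These filters suppress the tie-line signals by the factor $\gamma$, at an entropy of only $\ell_\alpha=O(k_\alpha\log\kappa)$.

Put $a_\alpha=\|F_\alpha\|_2^2+k_\alpha\kappa^{-4}$. Each block $T_{ij}$ belongs to $T_{\alpha\alpha^c}$ for at most $D$ links, so
$$\sum_\alpha a_\alpha\le2DJ_\times.\tag{6}$$

**Theorem 4.3.** *Under A1–A3, for every link $\alpha$ and every $\lambda>0$,*
$$\mathcal L(F_\alpha/\sqrt\lambda)\le3\sqrt{\ell_\alpha a_\alpha/\lambda}.\tag{7}$$
*Moreover, $a_\alpha/\ell_\alpha\le\mathrm{poly}$.*

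*Proof.* Lemma 4.1, applied to $F/\sqrt\lambda$, gives $H\in\mathcal{RH}_\infty$ with $\|H\|_\infty\le1$ and $\langle F,H\rangle\ge\sqrt\lambda\,\mathcal L(F/\sqrt\lambda)$. Set
$$\Delta=M^{-1}U\Theta H\Theta'VS^{-1},\qquad\Delta_0=(I-\Gamma\mathcal A)\Delta(I-\mathcal C\Gamma').$$
Lemma 3.2 gives $\langle T,M\Delta_0S\rangle=0$. By Lemma 4.2 and (5), the difference
$$\Delta-\Delta_0=\Gamma\mathcal A\Delta+(I-\Gamma\mathcal A)\Delta\mathcal C\Gamma'$$
has rank at most $4k$ and norm at most $\mathrm{poly}/\gamma$ at every frequency. Therefore
$$|\langle F,\Theta H\Theta'\rangle|=|\langle T,M\Delta S\rangle|\le k\,\mathrm{poly}/\gamma\le k\kappa^{-2}\le\sqrt{\ell a}.$$
Lemma 4.1 also gives $\|H-\Theta H\Theta'\|_2\le2\sqrt\ell$. Hence $\langle F,H\rangle\le3\sqrt{\ell a}$, which is (7).

Now take $\lambda=\beta^2$ with $\beta=1+\|T\|_\infty$. The left side of (7) is at least $\|F\|_2^2/(2\beta^2)$. Thus $a\le6\beta\sqrt{\ell a}+\ell$, and so $\sqrt{a/\ell}\le6\beta+1$. ∎

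By (7), on average over frequency, only $O(\sqrt{\ell a/\lambda})$ singular values of the response across the cut exceed $\sqrt\lambda$. We next exploit this causally and inside the feedback loop.

## V. Design of the Hierarchical Controller

### A. Link Filters

Fix $0<\delta\le1$. For each link put
$$\lambda=\delta^2a/\ell,\qquad\tilde F=F\Theta'^{-1},\qquad L=5D\ell/\delta.$$
Let $\bar\Lambda$ be the left normalizer of $\Theta^{-1}(I+\tilde F\tilde F^*/\lambda)\Theta^{-*}$, and define
$$\Lambda=\big(DI-(D-1)\bar\Lambda\big)^{-1}\bar\Lambda,\qquad\Lambda_0=\Lambda(0),\qquad K=\Lambda\Theta^{-1}.$$

**Lemma 5.1.** *The filter $\Lambda$ is admissible, $\mathcal E(\Lambda)\le L$, and*
$$\|K\|_\infty\le1,\qquad\|I-\Theta K\|_\infty\le1+\tfrac1D,\qquad\|K\tilde F\|_\infty\le\mathrm{poly},\qquad\|K\tilde F\|_2^2\le4\delta a.$$

*Proof.* Since $\Theta'$ is a contraction, (7) gives
$$\mathcal L(\tilde F/\sqrt\lambda)\le\mathcal E(\Theta')+\mathcal L(F/\sqrt\lambda)\le4\ell/\delta.$$
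Hence $\mathcal E(\bar\Lambda)\le5\ell/\delta$. The filter $\bar K=\bar\Lambda\Theta^{-1}$ satisfies $\bar K(I+\tilde F\tilde F^*/\lambda)\bar K^*=I$. It follows that $\|\bar K\|_\infty\le1$, that $\|\bar K\tilde F\|_\infty^2\le\lambda\le\mathrm{poly}$, and that
$$\|\bar K\tilde F\|_2^2=\lambda\int\operatorname{tr}(I-\bar K\bar K^*)\le\lambda\,\mathcal L(\tilde F/\sqrt\lambda)\le4\delta a.$$
The factor $(DI-(D-1)\bar\Lambda)^{-1}$ is a stable contraction with a stable inverse. So $K$ inherits these three bounds, and $\Lambda$ is admissible. Applying $1+D(1/t-1)\le t^{-D}$ to the eigenvalues of $\bar\Lambda(0)$ gives $\mathcal E(\Lambda)\le D\,\mathcal E(\bar\Lambda)$.

Finally, $I-\Theta K=\varphi(\Theta\bar K)$, where $\varphi(\zeta)=D(1-\zeta)/(D-(D-1)\zeta)$ and $\Theta\bar K$ is a contraction. Von Neumann's inequality bounds its norm by $\max_{|\zeta|\le1}|\varphi(\zeta)|=2D/(2D-1)$. ∎

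### B. Implementation

Each link $\alpha$ performs three steps per sample.

*Step 1 - Aggregation.* If $\alpha$ starts at a leaf, that leaf forms $f_\alpha=FVS^{-1}\eta$, which involves only its own part of $\eta=[-qs;y]$. Otherwise the sender forms $f_\alpha$ from the signals $\hat f_{\alpha'}$ that it has decoded, by
$$U_\alpha f_\alpha=\Pi_\alpha\sum_{\alpha'\text{ feeds }\alpha}U_{\alpha'}\hat f_{\alpha'}.\tag{8}$$
By Lemma 4.2 this is a stable causal operation.

*Step 2 - Signed averaging.* The sender forms the prediction error
$$\sigma=\Theta^{-1}f-(\Lambda^{-1}\Lambda_0-I)\hat\sigma,$$
which uses only past values of the reconstruction $\hat\sigma$. Work in an orthonormal eigenbasis of $\Lambda_0$. The coordinates of $\sigma$ with eigenvalue below $1/2$ are sent exactly, and there are at most $L$ of them. For the remaining part $\sigma'$, the sender transmits $\rho$ sums $\chi_j^T\sigma'$, where the $\chi_j$ are fresh shared vectors of independent uniform signs. Both ends reconstruct that part as $\rho^{-1}\sum_j\chi_j\chi_j^T\sigma'$. The number $\rho=\rho_\alpha$ is fixed in the proof of Theorem 5.3.

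*Step 3 - Decoding.* The receiver computes $\hat f=\Theta(\Lambda^{-1}-I)\Lambda_0\hat\sigma$. If it is the leaf $i$, it sets
$$[s_i;u_i]=\Psi_{ii}\eta_i+M^{-1}U_{\{i\}}\hat f_{\{i\}}.$$

There is no algebraic loop, since $\eta(t)$ is known at the start of step $t$. With $\nu=\hat\sigma-\sigma$, Steps 2 and 3 give
$$\Lambda_0\sigma=Kf+(\Lambda-\Lambda_0)\nu,\qquad\hat f=(I-\Theta K)f+\Theta(I-\Lambda)\nu.\tag{9}$$
For fixed $\sigma'$, the vector $\chi\chi^T\sigma'$ has mean $\sigma'$ and covariance at most $2|\sigma'|^2I$. Also $|\sigma'|\le2|\Lambda_0\sigma|$. So, conditionally on $d$ and all earlier signs,
$$\mathbb E\,\nu(t)=0,\qquad\mathbb E\,\nu(t)\nu(t)^T\preceq\frac8\rho|\Lambda_0\sigma(t)|^2I.\tag{10}$$

### B′. Bounding the Optimality Gap

**Lemma 5.2.** *Regard the $\nu_\alpha$ as external inputs. The resulting LTI closed loop is internally stable. Suppose that $d$ and the $\nu_\alpha$ are switched off from time $\tau$ on, and that the vectors $\nu_\alpha(t)$ have mean zero and are uncorrelated with each other and with $d$. Put*
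$$\vartheta^2=\sum_\alpha L_\alpha\Big\|\sum_t\mathbb E\,\nu_\alpha(t)\nu_\alpha(t)^T\Big\|,\qquad Z^2=8D^2\delta\tau J_\times+\vartheta^2.$$
*Then, with $c_1=400$,*
$$\|Mz\|^2\le\tau\|T\|_2^2+c_1Z^2,\qquad\sum_\alpha\|\Lambda_{0,\alpha}\sigma_\alpha\|^2\le c_1DZ^2.$$
*If $d=0$, one may take $Z=\vartheta$.*

*Proof.* See Appendix. ∎

**Theorem 5.3.** *Assume A1–A3. For every hierarchy and every $0<\varepsilon\le1$, there are hierarchical controllers with*
$$J\le J_*+\varepsilon J_\times\le(1+\varepsilon)J_*$$
*and link rates*
$$r_\alpha=O\!\left(\frac{D^4\,k_\alpha\log\kappa}{\varepsilon}\right),$$
*of each of the following kinds.*

*(a) A deterministic, periodic linear controller that is exponentially stabilizing and uses $r_\alpha$ numbers on link $\alpha$.*

*(b) A controller with shared randomness that keeps all second moments bounded and uses $r_\alpha$ bits on link $\alpha$.*

*Proof.* See Appendix. ∎

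In the two-layer architecture $D\le2$, so a cluster with $k$ tie-lines sends and receives $O(\varepsilon^{-1}k\log\kappa)$ numbers. Deeper hierarchies allow a radial network to be controlled over its own lines.

**Corollary 5.4.** *Assume A1–A3. Suppose that the coupling graph of the clusters is a tree of maximum degree $\Delta$, and that $\operatorname{rank}A_{ij}\le k$ for $i\ne j$. If messages can be relayed within a sampling period, then $J\le(1+\varepsilon)J_*$ is achievable by communicating only along that tree, with $O(\varepsilon^{-1}k(\Delta\log N)^6\log\kappa)$ numbers or bits per edge.*

*Proof.* Recursively split the tree at a most balanced edge. The recursion has depth $h=O(\Delta\log N)$. After its root is suppressed, it is a hierarchy with $D\le2h$ and $k_\alpha\le kh$. Place each coordinator inside its part, and route the links to its children within that part. An edge lies in at most $h$ parts, so it carries $O(h)$ links. ∎

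## VI. An Extremal Example

The symbols in this section are local to it. Let $m$ be a large integer, and put $p=(\log m)/m$, $g=\sqrt{1+p}$ and $\mu=m^{-6}$. Consider two slowly amplifying delay lines that merge into one state $o$:
$$\begin{aligned}
\xi_j(t)&=g\,\xi_{j-1}(t-1)+w_j(t),&&1\le j\le m,\quad\xi_0=0,\\
\zeta_{j+1}(t)&=g\,\zeta_j(t-1)+u_j(t-1),&&1\le j<m,\quad\zeta_1=0,\\
o(t)&=g\,(\xi_m+\zeta_m)(t-1)+u_m(t-1).
\end{aligned}$$
Cluster 1 contains $\xi$. It has no inputs, the $w_j$ have unit variance, and each $\xi_j$ is measured with noise of variance $\mu$. Cluster 2 contains $\zeta$, $o$ and all the inputs, and has no outputs. Each of its states also receives independent noise of variance $\mu$. The stage cost is $|u|^2+p\,o^2+\mu(|\xi|^2+|\zeta|^2)$. Take $k$ independent copies, so that the two clusters share $k$ tie-lines.

**Theorem 6.1.** *There are absolute constants $c,\kappa_0>0$ with the following property. For $k\ge1$ and $\kappa\ge\kappa_0$, the network above with $m=\lfloor\kappa^{1/6}\rfloor$ satisfies A1–A3 with parameter $\kappa$. Let $\kappa^{-1/7}\le\varepsilon\le1/200$, and suppose that $J\le(1+\varepsilon)J_*$. Then, on the link from cluster 1 to cluster 2:*

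*(a) a linear controller, even a time-varying or randomized one, needs at least $c\,\varepsilon^{-1}k\log\kappa$ numbers;*

*(b) an arbitrary controller needs at least $c\,\varepsilon^{-1}k\log\kappa$ bits.*

*Proof.* See Appendix. ∎

Theorem 5.3 is therefore sharp for two clusters, jointly in $k$, $\kappa$ and $\varepsilon$, in this range. In particular, no general bound can be polylogarithmic in both $\kappa$ and $1/\varepsilon$.

## VII. Conclusion

Under A1–A3 and with delay-free links, near-optimal hierarchical $\mathcal H_2$ control needs communication that is linear in the number of tie-lines, logarithmic in the conditioning, and inversely proportional to the tolerated loss. This order cannot be improved in the range of Theorem 6.1. The result concerns communication only, since the coordinators' filters are designed from the full model and may have high order. We do not know whether time-invariant controllers attain the same rates, or what the best dependence on $D$ is.

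## Appendix

### Proof of Lemma 5.2

*Error equations.* The ideal signal on link $\alpha$ is $f^\circ_\alpha=FVS^{-1}\eta$. By Lemma 4.2, the ideal signals satisfy (8). Put
$$p=f-f^\circ,\qquad\hat p=\hat f-f^\circ,\qquad h=Kf^\circ,\qquad\tilde\nu=(I-\Lambda)\nu.$$
Then (8) and (9) give
$$\hat p_\alpha=(I-\Theta K)p_\alpha+\Theta(\tilde\nu_\alpha-h_\alpha),\qquad U_\alpha p_\alpha=\Pi_\alpha\sum_{\alpha'\text{ feeds }\alpha}U_{\alpha'}\hat p_{\alpha'}.\tag{11}$$
The controller has the form (3), with
$$Me=\sum_iU_{\{i\}}\hat p_{\{i\}}=\sum_\alpha U_\alpha(\hat p_\alpha-p_\alpha)=\sum_\alpha U_\alpha\Theta_\alpha(\tilde\nu_\alpha-K_\alpha f_\alpha).\tag{12}$$
The middle equality follows by summing the second equation of (11) over all links.

By (4), $h=h^0+h^1$, where $h^0=K\tilde F\Theta'VS^{-1}d$ and
$$h^1=-K\tilde F\Big[q\Theta'VS^{-1}E\mathcal Ae+\Theta'G'\big(\Gamma'd+qE^T(I-\Gamma\mathcal A)e\big)\Big].\tag{13}$$
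Lemmas 4.1 and 5.1, together with (6), give
$$\sum_\alpha\|h^0_\alpha\|^2\le\tau\sum_\alpha\|K_\alpha\tilde F_\alpha\|_2^2\le Z^2/D,\qquad\sum_\alpha\|\tilde\nu_\alpha\|^2\le\vartheta^2\le Z^2.\tag{14}$$

*Propagation through the tree.* Cut the loop at $h^1$, treating it as an input of size $\Upsilon=\sum_\alpha\|h^1_\alpha\|$. Measure a solution of (11) by the seminorm
$$\mathcal N^2=\|Me\|^2+D^{-1}\sum_\alpha\|p_\alpha\|^2.$$
Consider a signal $\iota$ injected at one link. Each $U_\alpha$ is an isometry, so splitting at a coordinator preserves energy. Each further link multiplies the norm by at most $1+1/D$, and a path has at most $D$ links. Since $(1+1/D)^{2D}<8$, this injection has $\mathcal N\le4\|\iota\|$.

Consequently the $h^1_\alpha$ contribute at most $4\Upsilon$ to $\mathcal N$. The $\tilde\nu_\alpha$ are mutually uncorrelated, so they contribute at most $4Z$.

Write $h^0_\alpha=\sum_{j\notin\alpha}h^{0,j}_\alpha$, where $h^{0,j}_\alpha$ is driven by the noise of cluster $j$. For fixed $j$, the links involved all point away from leaf $j$. Those at the same distance from $j$ have disjoint receiving sets, so their squared contributions add. There are at most $D$ distances. By Cauchy–Schwarz, cluster $j$ contributes $\mathcal N^2\le16D\sum_\alpha\|h_\alpha^{0,j}\|^2$. Different $j$ are independent, so by (14) the $h^0_\alpha$ contribute at most $4Z$.

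Using $Kf=h+Kp$, and then (12) and (5), we obtain
$$\mathcal N\le8Z+4\Upsilon,\qquad\Big(\sum_\alpha\|K_\alpha f_\alpha\|^2\Big)^{1/2}\le9\sqrt D\,(Z+\Upsilon),\qquad\|\mathcal Ae\|\le\frac{\mathrm{poly}}\gamma(Z+\Upsilon).\tag{15}$$
Here the number of links and $D$ are both at most $4\kappa$.

*Closing the loop.* In (13) we have $\|\Theta'G'\|_\infty\le1/\gamma$. Bound the term in $d$ through $\|K\tilde F\|_2$ and (14). Bound the terms in $e$ through $\|K\tilde F\|_\infty$ and (15). The returned signal $h^1$ then has size at most
$$\frac{\mathrm{poly}}\gamma(Z+\Upsilon)\le\tfrac12(Z+\Upsilon).$$
When $d=0$, all these estimates hold with $Z=\vartheta$. Setting $\nu=0$ as well shows that the cut loop has gain at most $1/2$, so the closed loop is stable.

Each link is internally stable, because its only loop has return difference $\Lambda^{-1}\Lambda_0$, which has a stable inverse. The links are connected without cycles. Initial states therefore act as decaying additions to $w$ and $e$, and internal stability follows.

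In the closed loop we now have $\Upsilon\le Z$. By (15), $\|M(I-\Gamma\mathcal A)e\|\le13Z$. Since $\|\Lambda-\Lambda_0\|_2\le\|\Lambda-I\|_2$, equations (9) and (15) give $\sum_\alpha\|\Lambda_{0,\alpha}\sigma_\alpha\|^2\le19^2DZ^2$.

It remains to show that the two terms of $Mz=M\Psi d+M(I-\Gamma\mathcal A)e$ are orthogonal. The part driven by $\nu$ is uncorrelated with $d$. When $\nu=0$, the controller is LTI and stabilizing, so its response $\hat\Psi$ satisfies (2). The cross term is then $\tau\langle T,M(\hat\Psi-\Psi)S\rangle$, which vanishes by Lemma 3.2. ∎

### Proof of Theorem 5.3

Choose $\delta=\varepsilon/(72c_1D^2)$ and $\rho_\alpha=\lceil16c_1DL_\alpha\rceil$. Then $L_\alpha+\rho_\alpha=O(\varepsilon^{-1}D^4k_\alpha\log\kappa)$.

*Random signs.* Switching off $d$ and $\nu$ at time $\tau$ does not affect the cost before $\tau$. All second moments up to that time are finite, and (10) supplies the hypotheses of Lemma 5.2. Therefore
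$$\vartheta^2\le\frac1{2c_1D}\sum_\alpha\|\Lambda_{0,\alpha}\sigma_\alpha\|^2\le\tfrac12Z^2.\tag{16}$$
Hence $Z^2\le16D^2\delta\tau J_\times$. The expected cost of the first $\tau$ steps is at most $\tau J'$, where $J'=J_*+\varepsilon J_\times/2$.

With $d=0$ and a nonzero initial state, superposition gives $\vartheta\le\vartheta/\sqrt2+\text{const}$, uniformly in $\tau$. The second moment of the closed-loop state is thus summable over time. It evolves under a fixed linear map, so it decays exponentially. The loop is therefore mean-square stable.

*Part (a).* Condition on the signs of the first $\tau$ steps. The squared norm of the transition matrix has expectation tending to zero as $\tau\to\infty$. The trace of the state covariance produced by the noise has bounded expectation, and so does the norm of the cost matrix of the initial state.

Fix $\omega>0$. By Markov's inequality, for all large $\tau$ some sign pattern has three properties at once:

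- its cost from rest is at most $(1+\omega)\tau J'$;
- its transition matrix has norm at most $1/2$;
- the other two quantities are bounded independently of $\tau$.

Repeating this pattern gives an exponentially stable periodic loop whose cost is at most $(1+\omega)J'+o(1)$ as $\tau\to\infty$. Take $\omega$ small and then $\tau$ large.

*Part (b).* Keep the random signs, and quantize every transmitted number with an independent subtractive dither. With step $b$, the quantization errors are independent, uniform with variance $b^2/12$, and independent of $d$ and the signs (see [13]).

For parameters $\theta_\alpha>0$, use $b^2=12\theta_\alpha/L_\alpha$ for the individually sent coordinates and $b^2=12\rho_\alpha\theta_\alpha/L_\alpha$ for the sums. This adds white noise of covariance $(\theta_\alpha/L_\alpha)I$ to $\nu_\alpha$. The argument of (16) now gives
$$Z^2\le2\tau\Big(8D^2\delta J_\times+\sum_\alpha\theta_\alpha\Big).\tag{17}$$

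Let $P_\alpha$ be the stationary value of $\mathbb E|\Lambda_{0,\alpha}\sigma_\alpha|^2$. By superposition, $P=P^0+\mathcal P\theta$, where $P^0$ and $\mathcal P$ have nonnegative entries. Lemma 5.2 and (17) hold for every $\theta$, so the column sums of $\mathcal P$ are at most $2c_1D$.

Choose $\theta^0>0$ with $\sum_\alpha\theta^0_\alpha=D^2\delta J_\times$. By contraction, the equation $\theta=\theta^0+P/(4c_1D)$ has a positive solution. It satisfies
$$P_\alpha\le4c_1D\theta_\alpha,\qquad\sum_\alpha\theta_\alpha\le10D^2\delta J_\times.$$
Then (17) gives $J\le J_*+36c_1D^2\delta J_\times=J'$.

An integer $i$ has a prefix-free encoding of length $O(1+\log(1+i^2))$. By Jensen's inequality, a number with second moment $\pi$ therefore costs $O(1+\log(1+\pi/b^2))$ bits. Each sum has $\pi\le4P_\alpha\le b^2$, and costs $O(1)$ bits. An individually sent coordinate with eigenvalue $t_j$ has second moment $\pi_j/t_j^2$, where $\sum_j\pi_j\le P_\alpha$. Finally,
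$$\sum_j\log\Big(1+\frac{\pi_jL_\alpha}{12\theta_\alpha t_j^2}\Big)\le\mathcal E(\Lambda_\alpha)+\frac{P_\alpha L_\alpha}{12\theta_\alpha}=O(DL_\alpha).$$
The link thus uses $O(\rho_\alpha)$ bits. ∎

### Proof of Theorem 6.1

We have $A^{m+1}=0$ and $\|A^t\|^2\le2g^{2m}\le2m$. Comparing with zero control and the zero estimate gives $\|X\|,\|Y\|\le2m(m+1)$. All the remaining norms are at most $m^6\le\kappa$.

The noise in cluster 2 is independent of the inputs, so it only adds to the cost. Let $\zeta$ and $o$ now denote the states with that noise removed. Follow one copy along a diagonal, evaluating stage $j$ at time $t+j$, and put $\phi_j=\xi_j+\zeta_j$. Then
$$\phi_1=w_1,\qquad\phi_{j+1}=g\phi_j+u_j+w_{j+1},\qquad o=g\phi_m+u_m.$$
Summing the identity $u^2+p(g\phi+u)^2=p\phi^2+(gu+p\phi)^2$ gives, for every causal controller,
$$\mathbb E\Big[\sum_ju_j^2+p\,o^2\Big]=\log m+\sum_j\mathbb E\,(p\xi_j+p\zeta_j+gu_j)^2.\tag{18}$$
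Under the centralized law $u_j=-(p/g)(y_j+\zeta_j)$, each summand on the right equals $p^2\mu$, and every state has variance $O(m^2)$. Hence
$$J_*\le k\big(\log m+O(\mu m^3)\big)\le(1+m^{-2})\,k\log m.$$

Along a diagonal, $\xi=(I-g\mathsf S)^{-1}w$, where $\mathsf S$ is the $m\times m$ shift matrix. Different diagonals are independent. The $l$-th smallest singular value of $I-\mathsf S$ is
$$2\sin\frac{(2l-1)\pi}{4m+2}\le\frac{\pi l}m,$$
and $g-1\le p/2$. Take $l=\lfloor(\log m)/(100\varepsilon)\rfloor$, which lies in $[\log m,m]$ when $\kappa_0$ is large. Then $I-g\mathsf S$ has $l$ singular values at most $4l/m$. So the covariance of $p\xi$ has $l$ eigenvalues at least
$$\lambda=\Big(\frac{\log m}{4l}\Big)^2.$$

The first $\tau$ steps contain $\tau-m$ complete diagonals per copy. Their stacked vector $p\xi$ therefore has $n=kl(\tau-m)$ independent Gaussian principal components of variance at least $\lambda$. By (18), the excess cost is at least the squared error of an estimate of this vector computed from the inputs. Given the shared randomness, the inputs depend only on the messages received by cluster 2.

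Suppose that the rate is at most $kl/2$. In case (a), cluster 2 observes at most $kl\tau/2$ linear functionals of the noises. Conditioning on them lowers the covariance by a matrix of at most that rank, so the error is at least $\lambda(n-kl\tau/2)$. In case (b), the messages carry at most $kl\tau/2+o(\tau)$ bits of information. The Gaussian rate–distortion bound then gives an error of at least $n\lambda\,2^{-(kl\tau+o(\tau))/n}$. In both cases,
$$J\ge k\log m+\frac{kl\lambda}2=k\log m\Big(1+\frac{\log m}{32l}\Big)>(1+3\varepsilon)\,k\log m\ge(1+\varepsilon)J_*,$$
where the last step uses $m^{-2}\le\varepsilon$. The rate must therefore exceed $kl/2\ge k(\log m)/(400\varepsilon)$. ∎
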